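# Two Instances for the Price of One: Direct Sums in Unbounded-Error Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral lower bounds of Forster, and of Forster, Krause, Lokam, Mubarakzjanov, Schmitt and Simon, on the minimal dimension (sign-rank) of a matrix multiply under Kronecker products. We ask whether the minimal dimension itself does so, that is, whether in unbounded-error communication the XOR of independent instances costs about the sum of their costs. It does not. If each processor holds $n$ bits per instance, the XOR of any two functions costs at most $n+2$ bits, although almost every single function costs at least $n-5$.

We then determine the amortized cost of almost all functions. If the processors hold $m\le n$ bits, the cost per instance of the $k$-fold XOR tends to a limit. This limit is at most $mn/(m+n)$ for every function, and at least $mn/(m+n)-\log(n/m)-8$ for all but a fraction $2e^{-2^m}$ of the functions. The upper bound rests on a theorem about block matrices, which lets two messages travel in opposite directions for the price of one. The lower bound rests on a multiplicative extension of Forster's theorem from the operator norm to the $2\to q$ norm. No multiplicative lower bound method can prove more than $mn/(m+n)$ bits. We also give explicit pairs of functions for which additivity fails by a factor arbitrarily close to two.

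## 1 Introduction

Most of the matrix parameters used in communication complexity obey a product rule. Rank and operator norm are multiplicative under Kronecker products, and discrepancy is multiplicative up to a constant factor [17]. Such rules express that independent instances of a problem cannot share their cost. This paper asks whether a rule of this kind holds for the dimension of linear arrangements, and finds the rule that takes its place for almost all matrices.

The problem is the following. The *minimal dimension* $d(M)$ of a sign matrix $M$, also called its sign-rank, is the least rank of a real matrix with the sign pattern $M$. Paturi and Simon [21] showed that $\log d(f)$ is, up to two bits, the unbounded-error communication complexity $\mathrm{PComm}(f)$ of a distributed function $f$. The XOR of two independent instances, written $f\oplus g$, has the Kronecker product as its matrix, and
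$$d(A\otimes B)\le d(A)\,d(B). \tag{1}$$
An *XOR lemma* for the model would say that (1) is essentially an equality. More generally, we want to know the *amortized complexity*
$$\mathrm{AComm}(f):=\lim_{k\to\infty}\mathrm{PComm}(f^{\oplus k})/k .$$

Direct sum questions have a long history in other models; see [11, 5, 9] for basic results and [15, 19] for counterexamples in the distributional and deterministic settings. For unbounded error, the available evidence favors an XOR lemma. It holds exactly for the query analogue of the model, the threshold degree [20]. Forster's bound [12] is multiplicative, and so is its generalization by Forster, Krause, Lokam, Mubarakzjanov, Schmitt and Simon [13], which Razborov and Sherstov [22] later refined. These bounds, however, prove at most half the length of the shorter input, while the counting argument of Alon, Frankl and Rödl [2] shows that almost all functions need nearly its full length. Further methods and their limits are studied in [16, 14], and the AND of two functions in [10]. To our knowledge, no substantial improvement of (1) for arbitrary matrices has been published, and the amortized complexity of a random function was known only up to a factor of two.

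Our first result is that the XOR lemma fails, and fails for almost all functions. We show that a matrix made of $K\times L$ blocks, each of minimal dimension at most $r$, has minimal dimension at most $(K+L-1)r$ (Theorem 4). The obvious bound is $KLr$. It follows that $d(A\otimes B)\le 2N-1$ for all $N\times N$ sign matrices $A$ and $B$. Hence, for almost every function with inputs of equal length, a second instance costs at most seven additional bits (Corollary 7).

Our second result is a lower bound that extends the spectral bound of [13]. It has a parameter $q\ge2$, equals that bound for $q=2$, and is multiplicative for every $q$ (Theorem 5). For unbalanced matrices it can be almost the square of the spectral bound.

The main result is that these two bounds meet. Consider $k$ functions, the $i$-th with inputs of lengths $m_i$ and $n_i$, and let
$$\tau:=\min_{S\subseteq\{1,\dots,k\}}\ \max\Big\{\sum_{i\in S}m_i,\ \sum_{i\notin S}n_i\Big\}. \tag{2}$$
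This is the time needed to send one input of every instance across a channel that carries one bit per step in each direction. The XOR of the functions never costs more than $\tau+2$ bits. If the functions satisfy a norm condition that holds for almost all functions, it costs at least $\tau$, up to a rounding loss of one input length and a loss of $8+|\log(m_i/n_i)|$ bits for the $i$-th instance (Theorem 11). In particular, almost every $f$ with input lengths $m\le n$ has
$$\mathrm{PComm}(f)=m\pm O(1)\qquad\text{and}\qquad \frac{mn}{m+n}-\log\frac nm-8\ \le\ \mathrm{AComm}(f)\ \le\ \frac{mn}{m+n}.$$
The upper bound also limits lower bound methods. No multiplicative method can certify a dimension above $\sqrt N$ for an $N\times N$ matrix (Corollary 8), and Forster's bound already reaches that value.

Finally, we treat explicit functions. For functions built from BCH codes we determine the amortized complexity up to an additive constant, for each fixed ratio of the input lengths. For these functions $f\oplus f$ costs almost twice as much as $f\oplus f^\top$ when the ratio is large, although $f$ and its transpose $f^\top$ have the same minimal dimension. We also show that the bound of [13] gives the amortized dimension of every near-Ramanujan graph of degree $\Delta$ up to a factor $O(\sqrt{\log\Delta})$. The last section shows that, for fixed $\varepsilon>0$, two instances can be solved with $(1+\varepsilon)n+O(1)$ bits and advantage $2^{-O(n\log n)}$.

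We do not determine the amortized complexity of every function. In particular, we leave open whether $\mathrm{AComm}(f)=\Omega(\mathrm{PComm}(f))-O(\log n)$ always holds. We also prove no new lower bound for the threshold circuits considered in [13].

## 2 Definitions and Notations

We identify a distributed function $f:X\times Y\to\{-1,+1\}$ with its matrix. It has *shape* $(m,n)$ if $X=\{0,1\}^m$ and $Y=\{0,1\}^n$, where $m,n\ge1$. The *aspect ratio* of this shape is $\rho:=\max\{m/n,\,n/m\}$. Logarithms are to base 2.

**Notions and Facts from Linear Algebra** We write $\|a\|_q$ for the $L_q$-norm of a vector and $\|W\|$ for the operator norm of a matrix. For $W\in\mathbb R^{X\times Y}$ and real $q\ge2$ we use the normalized $2\to q$ norm
$$\kappa_q(W):=\max_{p\in\mathbb R^X,\ \|p\|_2=1}\ \Big(\frac1{|Y|}\sum_{y\in Y}\Big|\sum_{x\in X}p_xW_{x,y}\Big|^q\Big)^{1/q}.$$
It is nondecreasing in $q$, and $\kappa_2(W)=\|W\|/\sqrt{|Y|}$. Khintchine's inequality states that independent uniform signs $\xi_x$ satisfy
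$$\Big(\mathbb E\Big|\sum_x p_x\xi_x\Big|^q\Big)^{1/q}\le\sqrt q\,\|p\|_2\qquad(q\ge2). \tag{3}$$

**Linear Arrangements and Minimal Dimension** Let $W\in\mathbb R^{X\times Y}$ have no zero entries. Vectors $u_x,v_y\in\mathbb R^d$ *realize* $W$ if $W_{x,y}\langle u_x,v_y\rangle>0$ for all $x,y$. The least such $d$ is $d(W)$. The *margin* of the arrangement is the least value of $|\langle u_x,v_y\rangle|/(\|u_x\|_2\|v_y\|_2)$. The minimal dimension is invariant under transposition and does not increase on passing to a submatrix. By (1) and Fekete's lemma, the *amortized dimension*
$$\tilde d(W):=\lim_{k\to\infty}d(W^{\otimes k})^{1/k}=\inf_{k\ge1}d(W^{\otimes k})^{1/k}$$
exists.

**Probabilistic Communication Complexity** Two processors with private coins hold $x$ and $y$ respectively. They must output $f(x,y)$ with probability greater than $1/2$ on every input. The least number of bits they have to communicate is $\mathrm{PComm}(f)$. All we need about this quantity is the theorem of Paturi and Simon [21]:
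$$\lceil\log d(f)\rceil\le\mathrm{PComm}(f)\le\lceil\log d(f)\rceil+1. \tag{4}$$
The *advantage* of a protocol is the least difference, over all inputs, between the probabilities of a correct and of a wrong answer.

The function $f_1\oplus\dots\oplus f_k$ maps $((x_1,\dots,x_k),(y_1,\dots,y_k))$ to $\prod_i f_i(x_i,y_i)$. Its matrix is $f_1\otimes\dots\otimes f_k$. By (4),
$$\mathrm{AComm}(f)=\log\tilde d(f),\qquad \mathrm{PComm}(f^{\oplus k})\ge k\cdot\mathrm{AComm}(f)\quad\text{for all }k\ge1. \tag{5}$$

## 3 Bounds on the Minimal Dimension

Subsection 3.1 collects the known results that we use or extend. Subsections 3.2 and 3.3 prove the two new bounds.

### 3.1 Known Bounds

**Theorem 1 (Forster et al. [13]).** *If all entries of $W\in\mathbb R^{X\times Y}$ have absolute value at least 1, then $d(W)\ge\sqrt{|X||Y|}/\|W\|$.*

The case of entries $\pm1$ is due to Forster [12]. Both proofs use the following normal form.

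**Lemma 2 (Forster [12]).** *Let $d=d(W)$. Then $W$ is realized by unit vectors $u_x,v_y\in\mathbb R^d$ with $\sum_{x\in X}u_xu_x^\top=(|X|/d)\,I_d$.*

**Theorem 3 (Alon, Frankl, Rödl [2]).** *All but a fraction $o(1)$ of the functions of shape $(n,n)$ satisfy $\mathrm{PComm}(f)\ge n-5$.*

For $m\le n$, a random function of shape $(m,n)$ contains a random function of shape $(m,m)$. Also $d(f)\le2^m$. So almost all functions of shape $(m,n)$ satisfy $m-5\le\mathrm{PComm}(f)\le m+1$, as $m\to\infty$.

### 3.2 An Upper Bound for Block Matrices

**Theorem 4.** *Let the rows of a sign matrix $M$ be partitioned into $X_0,\dots,X_{K-1}$ and its columns into $Y_0,\dots,Y_{L-1}$. If every block $X_i\times Y_j$ has minimal dimension at most $r$, then*
$$d(M)\le(K+L-1)\,r .$$

The idea is to let all blocks with the same sum $c=i+j$ share $r$ coordinates. From $c$, each side can recover the index held by the other. Quadratic weights make the true value of $c$ outweigh all false ones. Weights of this kind appear in Strassen's degeneration of the matrix multiplication tensor [23].

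*Proof.* For every pair $(i,j)$ choose vectors $u_x^{j}\in\mathbb R^r$ for $x\in X_i$ and $v_y^{i}\in\mathbb R^r$ for $y\in Y_j$ that realize the block $X_i\times Y_j$. Put $u_x^j:=0$ for integers $j\notin\{0,\dots,L-1\}$, and $v_y^i:=0$ for integers $i\notin\{0,\dots,K-1\}$.

Let $0<t<1$. For $x\in X_i$ and $y\in Y_j$ define vectors in $\mathbb R^{(K+L-1)r}$ by
$$u_x:=\big(t^{(c-2i)^2}\,u_x^{c-i}\big)_{c=0}^{K+L-2},\qquad v_y:=\big(t^{(c-2j)^2}\,v_y^{c-j}\big)_{c=0}^{K+L-2}.$$
The identity
$$(c-2i)^2+(c-2j)^2=2(i-j)^2+2(c-i-j)^2 \tag{6}$$
gives
$$\langle u_x,v_y\rangle=t^{2(i-j)^2}\sum_{c=0}^{K+L-2}t^{2(c-i-j)^2}\,\langle u_x^{c-i},v_y^{c-j}\rangle .$$
The term with $c=i+j$ equals $\langle u_x^j,v_y^i\rangle$. It is nonzero, has the sign $M_{x,y}$, and does not depend on $t$. All other terms of the sum tend to zero with $t$. Since there are finitely many pairs $(x,y)$, one sufficiently small $t$ gives the correct sign for all of them. □

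Theorem 3, applied to blocks of size $1\times1$, shows that for $K=L$ the factor $K+L-1$ is optimal up to a constant.

### 3.3 A Multiplicative Lower Bound

**Theorem 5.** *Let $q\ge2$. For $i=1,\dots,k$ let $W_i\in\mathbb R^{X_i\times Y_i}$ have entries of absolute value at least 1. Then*
$$d(W_1\otimes\dots\otimes W_k)\ \ge\ \prod_{i=1}^k\Big(\frac{|X_i|}{\kappa_q(W_i)^2}\Big)^{q/(q+2)} .$$
*In particular, every such matrix $W\in\mathbb R^{X\times Y}$ satisfies $d(W)\ge\tilde d(W)\ge\big(|X|/\kappa_q(W)^2\big)^{q/(q+2)}$.*

For $q=2$ and $k=1$ this is Theorem 1.

*Proof.* Lemma 18 in Appendix A shows that $\kappa_q(W\otimes W')\le\kappa_q(W)\kappa_q(W')$. So it suffices to treat a single matrix $W\in\mathbb R^{X\times Y}$.

Let $N=|X|$ and $d=d(W)$, and take the arrangement of Lemma 2. Define the symmetric matrix $P\in\mathbb R^{X\times X}$ by $P_{x,x'}:=(d/N)\langle u_x,u_{x'}\rangle$. Each row $P_x$ satisfies
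$$\|P_x\|_2^2=\frac{d^2}{N^2}\,u_x^\top\Big(\sum_{x'}u_{x'}u_{x'}^\top\Big)u_x=\frac dN. \tag{7}$$

Fix $y\in Y$, and let $w_y\in\mathbb R^X$ be the corresponding column of $W$. Put
$$a:=(\langle u_x,v_y\rangle)_{x\in X},\qquad z:=Pw_y .$$
The normal form gives $Pa=a$ and $\|a\|_2^2=N/d$. Since $|a_x|\le1$, we have $\|a\|_1\ge N/d>0$.

The entries of $w_y$ have the same signs as those of $a$, and absolute value at least 1. With Hölder's inequality this yields
$$\|a\|_1\le\langle w_y,a\rangle=\langle w_y,Pa\rangle=\langle z,a\rangle\le\Big(\sum_x|z_x|^q|a_x|\Big)^{1/q}\|a\|_1^{1-1/q}\le\|z\|_q\,\|a\|_1^{1-1/q}.$$
Hence
$$\frac Nd\ \le\ \|a\|_1\ \le\ \|z\|_q^q\ =\ \sum_{x\in X}|\langle P_x,w_y\rangle|^q .$$

Now average over $y$. By (7) and the definition of $\kappa_q$, each of the $N$ summands has average at most $\kappa_q(W)^q(d/N)^{q/2}$. Therefore $d^{\,1+q/2}\ge(N/\kappa_q(W)^2)^{q/2}$, which is the claim. □

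## 4 The Failure of the XOR Lemma

**Theorem 6.** *Let $f_1,\dots,f_k$ be arbitrary functions of shapes $(m_1,n_1),\dots,(m_k,n_k)$, and let $\tau$ be given by (2). Then*
$$\mathrm{PComm}(f_1\oplus\dots\oplus f_k)\le\tau+2 .$$
*If the XOR is replaced by any Boolean function of the $k$ values, the complexity is at most $\tau+\lfloor k/2\rfloor+2$.*

*Proof.* Let $S$ attain the minimum in (2). Partition the rows according to $(x_i)_{i\in S}$ and the columns according to $(y_i)_{i\notin S}$. Each partition has at most $2^\tau$ classes.

Inside a block, $f_i(x_i,y_i)$ depends only on the column if $i\in S$, and only on the row if $i\notin S$. So every block of the XOR has rank one, and Theorem 4 gives dimension less than $2^{\tau+1}$.

For a general Boolean combination, a block has at most $2^{|S|}$ distinct columns and at most $2^{k-|S|}$ distinct rows. Its rank is then at most $2^{\lfloor k/2\rfloor}$. In both cases (4) completes the proof. □

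The same partition applies to matrices of any size:
$$d(A\otimes B)\le(\text{number of rows of }A)+(\text{number of columns of }B)-1. \tag{8}$$
Together with Theorem 3, the case $k=2$ gives:

**Corollary 7.** *All functions $f,g$ of shape $(n,n)$ satisfy $\mathrm{PComm}(f\oplus g)\le n+2$. All but a fraction $o(1)$ of the functions $f$ of this shape satisfy*
$$\mathrm{PComm}(f\oplus f)\le\mathrm{PComm}(f)+7 .$$

Call a nonnegative parameter $\beta$ of sign matrices a *multiplicative lower bound* if $\beta(A)\le d(A)$ and $\beta(A\otimes B)\ge\beta(A)\beta(B)$ for all $A,B$. Theorem 5 gives such a parameter for each $q$, also after taking the supremum over all admissible $W$ with the given signs.

**Corollary 8.** *Every function $f$ of shape $(m,n)$ satisfies $\mathrm{AComm}(f)\le mn/(m+n)$. Every multiplicative lower bound is at most $2^{mn/(m+n)}$ on such a function, and at most $\sqrt N$ on every $N\times N$ matrix.*

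*Proof.* Apply Theorem 6 to $k$ copies of $f$. A set $S$ of size $\lceil kn/(m+n)\rceil$ shows that $\tau\le kmn/(m+n)+m$. This proves the first claim.

For an $N\times N$ matrix $M$, inequality (8) gives $d(M^{\otimes2k})\le2N^k$, so $\tilde d(M)\le\sqrt N$. Finally, $\beta(M)^k\le\beta(M^{\otimes k})\le d(M^{\otimes k})$ for every sign matrix $M$. Hence $\beta\le\tilde d$. □

The threshold circuit bounds in [13] are proportional to $d(f)$, and have exponent $n/2$ for a function of shape $(n,n)$. By Corollary 8, no multiplicative estimate of $d(f)$ can raise that exponent, for any choice of $f$.

## 5 The Amortized Complexity of Almost All Functions

We now show that Theorem 6 is nearly optimal for almost all functions. We first isolate the property of a random matrix that the proof uses.

**Definition 9.** A function $f$ of shape $(m,n)$ and aspect ratio $\rho$ is *typical* if for all $q\ge2$
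$$\kappa_q(f)\le13\sqrt\rho\,\max\{1,\,2^{m/2-n/q}\}\qquad\text{and}\qquad\kappa_q(f^\top)\le13\sqrt\rho\,\max\{1,\,2^{n/2-m/q}\}.$$

**Lemma 10.** *All but a fraction $e^{-2^m}+e^{-2^n}$ of the functions of shape $(m,n)$ are typical.*

Estimates of this kind go back to [7]. Appendix B gives a proof with these constants. Our main result is the following.

**Theorem 11.** *Let $f_1,\dots,f_k$ be typical functions, not necessarily distinct, with shapes $(m_i,n_i)$ and aspect ratios $\rho_i$. Put $F=f_1\oplus\dots\oplus f_k$ and $E=\sum_i(8+\log\rho_i)$. Then for every $0<\lambda<1$*
$$\mathrm{PComm}(F)\ \ge\ \sum_{i=1}^k\min\{\lambda m_i,\,(1-\lambda)n_i\}-E. \tag{9}$$
*Consequently, with $\tau$ as in (2),*
$$\tau-\max_i\min\{m_i,n_i\}-E\ \le\ \mathrm{PComm}(F)\ \le\ \tau+2. \tag{10}$$

The step from (9) to (10) is the rounding of a fractional schedule on two machines, as in [18].

**Lemma 12.** *There is a $\lambda\in(0,1)$ with $\sum_i\min\{\lambda m_i,(1-\lambda)n_i\}\ge\tau-\max_i\min\{m_i,n_i\}$.*

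*Proof.* Number the instances so that $n_i/(m_i+n_i)$ is nonincreasing. Let $j$ be the least index with $\sum_{i\le j}m_i\ge\sum_{i>j}n_i$. Then $\sum_{i<j}m_i<\sum_{i\ge j}n_i$. So there is a $\theta\in[0,1]$ with
$$T:=\sum_{i<j}m_i+\theta m_j=(1-\theta)n_j+\sum_{i>j}n_i .$$
The sets $S=\{1,\dots,j\}$ and $S=\{1,\dots,j-1\}$ show that $\tau\le T+\min\{m_j,n_j\}$.

Put $\lambda=n_j/(m_j+n_j)$. Then $\lambda m_i\le(1-\lambda)n_i$ for $i\le j$, and the reverse inequality holds for $i\ge j$. The sum of the minima therefore equals
$$\lambda\Big(\sum_{i<j}m_i+\theta m_j\Big)+(1-\lambda)\Big((1-\theta)n_j+\sum_{i>j}n_i\Big)=T. \qquad\square$$

*Proof of Theorem 11.* Transposing all the functions preserves typicality and $d(F)$, and exchanges $m_i$ with $n_i$. In proving (9) we may therefore assume $\lambda\ge1/2$.

Put $q=2\lambda/(1-\lambda)$. Then $q\ge2$, $q/(q+2)=\lambda$ and $2\lambda/q=1-\lambda$. Since $f_i$ is typical,
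$$\log\frac{2^{m_i}}{\kappa_q(f_i)^2}\ \ge\ \min\Big\{m_i,\frac{2n_i}q\Big\}-\log(169\rho_i).$$
Multiply by $\lambda$ and sum over $i$. Theorem 5 gives
$$\log d(F)\ \ge\ \sum_i\min\{\lambda m_i,(1-\lambda)n_i\}-\lambda\sum_i\log(169\rho_i).$$
As $\lambda<1$ and $\log169<8$, this proves (9). The bounds in (10) follow from Lemma 12 and Theorem 6. □

**Corollary 13.** *Every typical function $f$ of shape $(m,n)$ and aspect ratio $\rho$ satisfies*
$$\frac{mn}{m+n}-\log\rho-8\ \le\ \mathrm{AComm}(f)\ \le\ \frac{mn}{m+n}.$$

*Proof.* Apply (9) to $k$ copies of $f$ with $\lambda=n/(m+n)$. The upper bound is Corollary 8. □

For example, let $n=2m$. A single instance of a random function costs $m\pm O(1)$ bits. Theorem 1 can prove at most $m/2$, because $\|W\|\ge\sqrt{|Y|}$. The amortized cost is $2m/3-O(1)$.

## 6 Applications to Explicit Functions

Corollary 7 relies on a counting argument. If two different functions are allowed, Theorem 5 provides explicit examples. Let $\mathbb F$ be the field with $2^m$ elements and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace. For $s\ge2$ define a function of shape $(m,sm)$ by
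$$\mathrm{BCH}_{m,s}\big(x,(y_1,\dots,y_s)\big):=(-1)^{\mathrm{Tr}(y_1x+y_2x^3+\dots+y_sx^{2s-1})}\qquad(x,y_1,\dots,y_s\in\mathbb F).$$

**Theorem 14.** *Let $f=\mathrm{BCH}_{m,s}$ and $h=\frac{s}{s+1}\,m-\log(4s)$. Then the following holds:*

a) $h\le\mathrm{AComm}(f)\le\frac s{s+1}\,m$.

b) $\mathrm{PComm}(f)\ge h$, $\ \mathrm{PComm}(f^\top)\ge h$ *and* $\mathrm{PComm}(f\oplus f)\ge2h$, *whereas* $\mathrm{PComm}(f\oplus f^\top)\le m+2$.

*Proof.* Let $W$ be the matrix of $f$ without the row $x=0$. The entries of a uniformly random column of $W$ are $2s$-wise independent uniform signs [1]. We recall the reason. The product of the entries in a nonempty set $R$ of rows has mean zero unless $\sum_{x\in R}x^j=0$ for all odd $j<2s$. Squaring extends these equations to all $1\le j\le2s$. By the Vandermonde determinant, they cannot all hold if $|R|\le2s$.

So the $2s$-th moment of $\sum_xp_xW_{x,y}$ is the same as for independent signs, and (3) gives $\kappa_{2s}(W)^2\le2s$. By Theorem 5,
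$$\tilde d(f)\ge\Big(\frac{2^m-1}{2s}\Big)^{s/(s+1)}\ge2^h .$$
With (5) and $\tilde d(f^\top)=\tilde d(f)$, this proves all the lower bounds. The upper bounds are Corollary 8 and Theorem 6. □

The same effect occurs for the index function. Its matrix $\mathrm{IND}_K$ has $K$ rows, and every vector in $\{-1,+1\}^K$ occurs once as a column. A matrix has VC dimension at least $K$ if it contains $\mathrm{IND}_K$ as a submatrix.

**Theorem 15.** *Every sign matrix $M$ of VC dimension at least $K\ge2$ satisfies $\tilde d(M)\ge K/(4\log K)$. Moreover,*
$$d(\mathrm{IND}_K\otimes\mathrm{IND}_K)\ge\frac{K^2}{16\log^2K},\qquad d(\mathrm{IND}_K\otimes\mathrm{IND}_K^\top)\le2K-1 .$$

*Proof.* By (3), $\kappa_q(\mathrm{IND}_K)^2\le q$. For $q=2\log K$, Theorem 5 gives
$$\tilde d(\mathrm{IND}_K)\ge(K/q)^{q/(q+2)}\ge(K/q)\,K^{-2/q}=K/(2q).$$
This proves both lower bounds. The upper bound is (8). □

Our last example concerns sparse matrices, which motivated the real weights in Theorem 1. Alon, Moran and Yehudayoff [3] showed that a $\Delta$-regular bipartite graph on $N+N$ vertices, with $\Delta\le N/2$ and second singular value $\sigma$, has minimal dimension at least $\Delta/\sigma$. For graphs with $\sigma=O(\sqrt\Delta)$ this is $\Omega(\sqrt\Delta)$, while the general upper bound is $2\Delta+1$ [2]. After amortization the gap almost disappears.

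**Theorem 16.** *Let $M$ be the $N\times N$ sign matrix of a $\Delta$-regular bipartite graph, with entry $+1$ on the edges and $2\le\Delta\le N/2$. Let $\sigma$ be the second singular value of its adjacency matrix. Then*
$$\Delta/\sigma\ \le\ \tilde d(M)\ \le\ \sqrt{d(M\otimes M)}\ =\ O\big(\sqrt{\Delta\log\Delta}\big).$$

*Proof.* Let $G$ be the adjacency matrix and $J$ the all-ones matrix. The matrix $W=(N/\Delta)G-J$ has the signs of $M$, entries of absolute value at least 1, and norm $N\sigma/\Delta$. Theorem 5 with $q=2$ gives the lower bound.

For the upper bound put $\ell=\lceil\log\Delta\rceil+1$ and $K=\lceil\Delta/\ell\rceil$. Color the rows independently and uniformly with $K$ colors. Call a column bad if at least $6\ell$ of its neighbors have the same color. The probability of this event is at most
$$K\binom{\Delta}{6\ell}K^{-6\ell}\le K(e/6)^{6\ell}\le\Delta\,(2\Delta)^{-6}.$$
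It is mutually independent of all but at most $\Delta^2-1$ of the other such events. The Lovász Local Lemma [4] states that events of probability at most $p$, each depending on at most $D$ others, can be avoided simultaneously if $ep(D+1)\le1$. So some coloring has no bad column. Fix it, and fix a coloring of the columns with the transposed property.

Let $A_i$ consist of the rows of $M$ with color $i$, and label these rows by distinct integers. A column $y$ of $A_i$ is the sign pattern of the polynomial $\frac12-\prod_{x'}(x-x')^2$, where $x'$ runs over the neighbors of $y$ with color $i$. This polynomial has degree at most $12\ell$, so $d(A_i)\le12\ell+1$. In the same way, the submatrix $B_j$ formed by the columns of color $j$ has $d(B_j)\le12\ell+1$.

The matrix $M\otimes M$ consists of the $K\times K$ blocks $A_i\otimes B_j$. By (1) and Theorem 4,
$$d(M\otimes M)\le(2K-1)(12\ell+1)^2=O(\Delta\log\Delta). \qquad\square$$

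## 7 Margins and Advantage

The arrangement behind Corollary 7 has a margin that is doubly exponentially small in $n$. The saving does not depend on such precision. Exchanging the inputs digit by digit gives a much larger margin at a small cost in dimension.

**Theorem 17.** *Let $f,g$ have shape $(n,n)$, let $\ell\ge1$ be an integer, and put $D=\lceil n/\ell\rceil$. Then $f\oplus g$ has an arrangement of dimension at most $2^{(\ell+1)D}$ and margin at least $\frac13(8D)^{-4^\ell D}$. Hence, for each fixed $\varepsilon>0$, it has a one-way protocol of length $(1+\varepsilon)n+O(1)$ and advantage $2^{-O(n\log n)}$.*

*Proof.* Let $b=2^\ell$, and identify $n$-bit strings with distinct vectors in $\{0,\dots,b-1\}^D$. Extend $f$ and $g$ by zero to arguments in $\mathbb Z^D$ that represent no string. Put $t=(8D)^{-1/2}$.

We must realize the sign $f(i,y)g(x,j)$ in row $(i,x)$ and column $(y,j)$. For $c\in\{0,\dots,2b-2\}^D$ define the coordinates
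$$u_{(i,x)}(c):=t^{\|c-2i\|_2^2}\,g(x,c-i),\qquad v_{(y,j)}(c):=t^{\|c-2j\|_2^2}\,f(c-j,y).$$
The dimension is $(2b-1)^D\le2^{(\ell+1)D}$. Applying (6) to each digit gives
$$\langle u_{(i,x)},v_{(y,j)}\rangle=t^{2\|i-j\|_2^2}\sum_c t^{2\|c-i-j\|_2^2}\,f(c-j,y)\,g(x,c-i).$$
Since $t^2\le1/8$,
$$\Theta:=\sum_{z\in\mathbb Z^D}t^{2\|z\|_2^2}\le\Big(1+\frac{2t^2}{1-t^2}\Big)^D\le(1+3t^2)^D\le e^{3/8}<\frac32 .$$
The term with $c=i+j$ equals $f(i,y)g(x,j)$. The other terms have total absolute value at most $\Theta-1<1/2$. Both vectors have squared length at most $\Theta$. So the signs are correct, and the margin is at least $\frac13t^{2Db^2}=\frac13(8D)^{-4^\ell D}$.

By [13, Lemma 10], an arrangement of dimension $R$ and margin $\mu$ gives a one-way protocol with at most $2R$ messages and advantage at least $\mu/\sqrt R$. Taking $\ell=\lceil1/\varepsilon\rceil$ proves the last claim. □

## A The Norm of a Kronecker Product

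The following is the standard tensorization property of hypercontractive norms; see [6].

**Lemma 18.** *For $q\ge2$ and real matrices $W,W'$ we have $\kappa_q(W\otimes W')\le\kappa_q(W)\,\kappa_q(W')$.*

*Proof.* Let $p=(p_{x,x'})$ be a unit vector and put $g_{x'}(y)=\sum_xp_{x,x'}W_{x,y}$. All expectations are over uniformly random columns. For fixed $y$,
$$\mathbb E_{y'}\Big|\sum_{x'}g_{x'}(y)W'_{x',y'}\Big|^q\le\kappa_q(W')^q\Big(\sum_{x'}g_{x'}(y)^2\Big)^{q/2}.$$
Since $q/2\ge1$, the triangle inequality in $L_{q/2}$ gives
$$\Big(\mathbb E_y\Big(\sum_{x'}g_{x'}(y)^2\Big)^{q/2}\Big)^{2/q}\le\sum_{x'}\big(\mathbb E_y|g_{x'}(y)|^q\big)^{2/q}\le\kappa_q(W)^2\sum_{x,x'}p_{x,x'}^2=\kappa_q(W)^2 .$$
Average the first inequality over $y$ and insert the second. □

## B Proof of Lemma 10

We use concentration for convex functions [8, Theorem 6.10], rescaled to the interval $[-1,1]$. It states that if $\Phi$ is convex and 1-Lipschitz in the Euclidean norm, and $\xi$ is a vector of independent signs, then $\Pr[\Phi(\xi)>\mathbb E\Phi(\xi)+a]\le e^{-a^2/8}$ for all $a>0$.

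**Lemma 10.** *All but a fraction $e^{-2^m}+e^{-2^n}$ of the functions of shape $(m,n)$ are typical.*

*Proof.* Let $M$ be a uniformly random sign matrix with $N=2^m$ rows and $2^n$ columns. By symmetry, it suffices to show that the first condition of Definition 9 fails with probability at most $e^{-N}$.

Put $q_0=\max\{2,\,2n/m\}$. Then $q_0\le2\rho$ and $2^{n/q_0}\le\sqrt N$. For a fixed unit vector $p$ let $\Phi(M)=\|M^\top p\|_{q_0}$. This function of the entries of $M$ is convex. It is 1-Lipschitz because $q_0\ge2$. By Jensen's inequality and (3),
$$\mathbb E\Phi(M)\le2^{n/q_0}\sqrt{q_0}\le\sqrt{2\rho N}.$$
Hence $\Phi(M)>\sqrt{2\rho N}+5\sqrt N$ with probability at most $e^{-25N/8}$.

The unit sphere of $\mathbb R^N$ has a $\frac12$-net with at most $5^N$ points. The norm of a linear map is at most twice its maximum on such a net. So, except with probability $5^Ne^{-25N/8}\le e^{-N}$,
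$$\max_{\|p\|_2=1}\|M^\top p\|_{q_0}\le2\sqrt{2\rho N}+10\sqrt N\le13\sqrt{\rho N}.$$

Assume that this holds. For $q\ge q_0$ we have $\|M^\top p\|_q\le\|M^\top p\|_{q_0}$, and therefore $\kappa_q(M)\le13\sqrt\rho\;2^{m/2-n/q}$. If $2\le q<q_0$, then $q_0=2n/m$, and $\kappa_q(M)\le\kappa_{q_0}(M)\le13\sqrt\rho$. Thus the condition holds for all $q\ge2$. □
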